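# One Swap of Rewards Shows That Optimal Policies Tend To Seek Power

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Turner et al. [2021] makes two claims: average-optimal policies tend to end up in larger sets of recurrent state distributions, and one extra non-dominated option makes this tendency strict. We prove the first claim in full generality from a single chain of inequalities. The second claim is false as stated, as a three-state environment shows. We replace it by a necessary and sufficient condition for strictness, and we recover the original claim outside one degenerate case. Both parts of the original corollary on shutdown avoidance follow. The proofs use none of the original paper's lemmas.

## 1 Introduction

Omohundro [2008] and Bostrom [2012] argue that agents with very different goals will often share the subgoal of staying operational. Turner et al. [2021] formalize this idea in finite Markov decision processes (MDPs). Their main result, theorem 6.13, compares two sets $D$ and $D'$ of long-run outcomes, where $D$ contains a relabeled copy of $D'$. It concludes that permuting any reward distribution favors $D$ at least as often as it favors $D'$.

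Their proof rests on a dozen auxiliary results. It deletes the extra outcomes of $D$, changes variables in the resulting symmetric problem, and restores the deleted outcomes, bounding a probability at each stage. Strictness is then argued through continuous reward distributions and their supports.

We work with one reward function at a time and delete nothing. If $D'$ is optimal for a reward function, then $D$ is optimal once the rewards are swapped. This takes one line, eq. (3). Strictness needs only one reward function for which the reverse implication fails.

We depart from the original statement in one respect. Its strictness claim has a counterexample (appendix A), so that claim cannot be proved as stated. Theorem 5.3 determines exactly when its conclusion holds. Sections 3 and 4 set up the problem, section 5 states the results, and appendix B proves them.

## 2 Related work

The definitions below come from Turner et al. [2021], and their theorem reappears as theorem 4.29 of Turner [2022]. We keep two of their ideas: restricting the relabeling to the relevant states, and counting by an injection within each orbit.

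The closest later work is Turner and Tadepalli [2022]. Their proposition 3.4 isolates the counting step under the name *retargetability*. Their theorem D.11 extends the first claim to several copies of $D'$, but does not address strictness, and their treatment of MDPs still draws on lemma E.26 of the original paper. Krakovna and Kramar [2023] apply retargetability to trained agents. Both papers also swap individual rewards directly in special cases, such as a choice between shutdown and other recurrent states. Our eq. (3) carries out such a swap under the full hypotheses of the theorem.

Tarsney [2025] studies power-seeking in an abstract decision-theoretic model, and Thorstad [2026] disputes what such theorems imply about AI risk. To our knowledge, the counterexample and the corrected strictness conditions are new. Lemmas 3.3 and 4.2 are standard facts about polytopes and MDPs, which we prove for completeness.

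## 3 Recurrent state distributions determine average reward

Consider an MDP with finite state set $\mathcal S$, finite action set $\mathcal A$, and stochastic transitions. Policies are maps $\pi:\mathcal S\to\mathcal A$, and reward functions are vectors $r\in\mathbb R^{\mathcal S}$. We write $e_x$ for the unit vector of state $x$. Fix a start state $s$.

**Definition 3.1 (Recurrent state distributions).** The *recurrent state distribution* (RSD) of policy $\pi$ from state $x$ is the probability vector
$$d^{\pi,x}:=\lim_{\gamma\to1}(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb E_\pi[e_{x_t}\mid x_0=x].$$
This limit exists in every finite Markov chain [Puterman, 1994]. Let $C$ be the finite set of RSDs from $s$. An element of $C$ is *non-dominated* if it is the unique maximizer of $c^\top r$ over $c\in C$ for some $r$. Let $N$ be the set of non-dominated elements.

In the original notation, $C=\mathrm{RSD}(s)$ and $N=\mathrm{RSD}_{\rm nd}(s)$.

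Our case study is a reduced version of the one in Turner et al. [2021]. From $s$, the agent may enter a terminal state $o$, a terminal state $x$, or a room $\{y,z\}$. Inside the room, it may stay put or change states. Here $N=\{e_o,e_x,e_y,e_z\}$, and $C$ also contains $\frac12(e_y+e_z)$.

**Definition 3.2 (Best average reward).** For finite $A\subseteq\mathbb R^{\mathcal S}$, let $h_A(r):=\max_{a\in A}a^\top r$, with $h_\emptyset:=-\infty$.

**Lemma 3.3 (Non-dominated RSDs attain the optimum).** $h_N=h_C$.

## 4 Optimality probability is the measure of a region

**Definition 4.1 (Average optimality probability).** A policy $\pi$ is *average-optimal* for $r$ if, at every state $x$, it maximizes $(d^{\pi,x})^\top r$ among all policies. For $A\subseteq C$ and a probability distribution $\mu$ on $\mathbb R^{\mathcal S}$,
$$\mathbb P_\mu(A):=\mu\{r:\ d^{\pi,s}\in A\text{ for some }\pi\text{ which is average-optimal for }r\}.$$

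The definition mentions every state, but only the start state matters. The original proof uses this fact without comment.

**Lemma 4.2 (Optimality at the start state suffices).** For $A\subseteq C$, define the closed set $U_A:=\{r: h_A(r)=h_C(r)\}$. Then $\mathbb P_\mu(A)=\mu(U_A)$.

In the case study, $U_{\{e_x\}}$ consists of the $r$ with $r(x)\ge\max\{r(o),r(y),r(z)\}$.

## 5 One involution produces the power-seeking tendency

A state permutation $\phi$ acts linearly on vectors by $\phi e_x=e_{\phi(x)}$, on sets elementwise, and on distributions by pushforward. It is an *involution* if $\phi^2$ is the identity. The *orbit* of $\mu$ is the finite set of its images under all state permutations.

**Definition 5.1 (Inequalities for most distributions).** We write $\mathbb P(D)\ge_{\rm most}\mathbb P(D')$ if every orbit contains at least as many $\mu$ with $\mathbb P_\mu(D)>\mathbb P_\mu(D')$ as with $\mathbb P_\mu(D)<\mathbb P_\mu(D')$. This tendency is *strict* if the converse statement $\mathbb P(D')\ge_{\rm most}\mathbb P(D)$ fails.

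### 5.1 Larger sets of RSDs tend to be optimal

An involution which copies $D'$ into $D$ may also move unrelated states. We discard those moves.

**Definition 5.2 (Trimmed involution).** Given $D'\subseteq C$ and an involution $\phi$, let $X$ be the union of the supports of the vectors in $D'\cup\phi D'$. The *trimmed involution* $\psi$ agrees with $\phi$ on $X$ and fixes all other states. It is an involution because $\phi(X)=X$.

**Theorem 5.3 (Average-optimal policies favor larger sets of RSDs).** Let $D,D'\subseteq C$, and let $\phi$ be an involution with $\phi D'\subseteq D$. Suppose that every element of $O:=N\setminus(D\cup D')$ is orthogonal to every element of $D\cup D'$. Let $\psi$ be the trimmed involution.

1. $\psi U_{D'}\subseteq U_D$, and $\mathbb P(D)\ge_{\rm most}\mathbb P(D')$.
2. The tendency is strict if and only if $\psi U_{D'}\ne U_D$.
3. Suppose $d\in N\cap(D\setminus\phi D')$. The tendency is strict if (a) $C\not\subseteq\operatorname{span}D$, or (b) $\psi d\in C$.

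Item 1 gives the first claim of the original theorem, under the same hypotheses.

In the case study, take $D'=\{e_x\}$, $D=\{e_y,e_z\}$ and $\phi=(x\ y)(z\ o)$. Then $O=\{e_o\}$ and $\psi=(x\ y)$. Item 3 applies with $d=e_z$, so the room is strictly favored over $x$.

The choice of $X$ matters. The original proof restricts $\phi$ to the supports of all of $D\cup D'$. In this example, that map sends both $z$ and $o$ to $o$, and so it is not a permutation.

### 5.2 An extra option breaks the tie, outside one degenerate case

The second original claim is item 3 with neither (a) nor (b) assumed. These conditions are usually automatic.

**Corollary 5.4 (Cases in which the original strictness claim holds).** In the setting of theorem 5.3, suppose $N\cap(D\setminus\phi D')\neq\emptyset$. The tendency is strict in each of these cases:

1. $O$ is non-empty.
2. Every element of $D'$ is orthogonal to every element of $D$.
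3. Distinct elements of $D\cup D'$ are orthogonal.

By case 1, the original claim holds whenever its orthogonality hypothesis is not vacuous. It can fail only if $O$ is empty, $D$ spans $C$, and $\psi$ sends all of $N\cap(D\setminus\phi D')$ outside $C$. Appendix A shows that failure does occur there, and item 2 of the theorem decides every such instance.

**Remark.** The original hypothesis asks that $D\cup D'$ and $O$ have "pairwise orthogonal" elements. We read this as orthogonality between the two sets, as the original proofs of theorem 6.13 and corollary 6.14 do. If it is read as also requiring orthogonality within the sets, then case 3 applies, and we obtain both original claims verbatim.

### 5.3 The shutdown corollary needs no correction

**Corollary 5.5 (No single 1-cycle tends to be optimal; corollary 6.14 of Turner et al. [2021]).** If $e_x,e_y\in C$ are distinct, then $\mathbb P(C\setminus\{e_x\})\ge_{\rm most}\mathbb P(\{e_x\})$. If $C$ contains a third unit vector $e_z$, the tendency is strict.

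When $x$ is a terminal state representing shutdown, this is the statement that average-optimal policies tend to avoid being shut down.

## 6 Discussion

The orthogonality hypothesis has one role: it ensures that $\psi$ maps the competitors $D'\cup O$ back into $C$. After the swap, no competitor can then exceed the old optimum. The extra elements of $D$ can only help $D$, which is why there is no need to delete and restore them.

**Future work.** Our counterexample uses stochastic transitions. We do not know whether the original strictness claim holds in all deterministic MDPs. We also do not treat the original paper's results for discounted reward.

**Conclusion.** The power-seeking tendency follows from the inclusion $\psi U_{D'}\subseteq U_D$, and it is strict exactly when this inclusion is proper. The correction to the strictness claim leaves the conclusion about shutdown intact.

## Appendix A: An extra option need not break the tie

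**Proposition A.1 (The original strictness claim is false).** The hypotheses of theorem 5.3, together with $N\cap(D\setminus\phi D')\ne\emptyset$, do not imply strictness.

*Proof.* Take a start state $s$ and two terminal states $x,y$. For each $p\in\{0,\frac13,\frac23\}$, one action leads from $s$ to $x$ with probability $p$, and to $y$ otherwise. Writing $c_p:=pe_x+(1-p)e_y$, we have $C=\{c_0,c_{1/3},c_{2/3}\}$ and $N=\{c_0,c_{2/3}\}$. Let
$$D':=\{c_{2/3}\},\qquad D:=\{c_0,c_{1/3}\},\qquad\phi:=(x\ y).$$
Then $\phi D'=\{c_{1/3}\}\subseteq D$, the set $O$ is empty, and $c_0\in N\cap(D\setminus\phi D')$. All the hypotheses hold. However, for every $\mu$,
$$\mathbb P_\mu(D')=\mu\{r(x)\ge r(y)\},\qquad\mathbb P_\mu(D)=\mu\{r(y)\ge r(x)\}.$$
Replacing $\mu$ by $\phi\mu$ exchanges these numbers. The two counts in definition 5.1 therefore agree on every orbit, and the converse statement holds. ∎

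The extra option $c_0$ is optimal only where $c_{1/3}$ would have been optimal without it, so $D$ gains nothing. The strict part of lemma E.26 in Turner et al. [2021] overlooks this possibility.

## Appendix B: Theoretical results

### B.1 Larger sets of RSDs tend to be optimal

**Proof of theorem 5.3.** Let $G:=D'\cup O$. RSDs are non-negative, so the orthogonality hypothesis makes every element of $O$ vanish on $X$. Thus $\psi$ fixes these elements, while $\psi D'=\phi D'\subseteq D$. Since $N\subseteq D\cup G\subseteq C$, this and lemma 3.3 give
$$\psi G\subseteq C,\qquad h_C=\max(h_D,h_G).\tag{1}$$
The permutation matrix of an involution is symmetric, so for every finite $A$,
$$h_A(\psi r)=h_{\psi A}(r).\tag{2}$$

**Item 1.** If $r\in U_{D'}$, then
$$h_G(\psi r)=h_{\psi G}(r)\le h_C(r)=h_{D'}(r)=h_{\psi D'}(\psi r)\le h_D(\psi r).\tag{3}$$
By eq. (1), $\psi r\in U_D$. Hence $\psi U_{D'}\subseteq U_D$, and lemma 4.2 gives $\mathbb P_\mu(D')\le\mathbb P_{\psi\mu}(D)$ for all $\mu$. Whenever $\mathbb P_\mu(D)<\mathbb P_\mu(D')$, we therefore have
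$$\mathbb P_{\psi\mu}(D')\le\mathbb P_\mu(D)<\mathbb P_\mu(D')\le\mathbb P_{\psi\mu}(D).\tag{4}$$
So within each orbit, $\mu\mapsto\psi\mu$ injects the distributions favoring $D'$ into those favoring $D$.

**Item 2.** If $\psi U_{D'}=U_D$, then $\psi U_D=U_{D'}$. The argument of eq. (4) then applies with $D$ and $D'$ exchanged, which proves the converse statement.

Otherwise, choose $r\in U_D\setminus\psi U_{D'}$, and let $\mu$ be uniform on the finitely many permutations of $r$. The orbit of $\mu$ is $\{\mu\}$, and
$$\mu(U_{D'})=\mu(\psi U_{D'})<\mu(U_D).$$
The converse statement fails on this orbit.

**Item 3.** It suffices to find a reward function $r$ and a vector $c$ such that
$$\psi c\in C\qquad\text{and}\qquad h_{\phi D'}(r)<c^\top r=h_D(r)=h_C(r).\tag{5}$$
Indeed, then $r\in U_D$, while
$$h_{D'}(\psi r)=h_{\phi D'}(r)<(\psi c)^\top(\psi r)\le h_C(\psi r).$$
So $r\notin\psi U_{D'}$, and item 2 applies.

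Since $d\in N$, some $r_0$ has $d$ as its unique maximizer in $C$. Since $d\in D\setminus\phi D'$,
$$h_{\phi D'}(r_0)<d^\top r_0=h_D(r_0)=h_C(r_0).$$
Under (b), take $r:=r_0$ and $c:=d$.

Under (a), choose $u$ orthogonal to $D$ with $h_C(u)>0$. By eq. (1), $h_G(u)>0$. Along the ray $r_0+tu$ with $t\ge0$, both $h_D$ and $h_{\phi D'}$ are constant. The continuous function $h_G$ starts at or below $h_D$ and tends to infinity. Let $r$ be a point of the ray where $h_G(r)=h_D(r)$, and let $c\in G$ attain $h_G(r)$. Then eq. (5) follows from eq. (1). ∎

**Proof of corollary 5.4.** Let $d\in N\cap(D\setminus\phi D')$. If $D'$ is empty, then $\psi$ is the identity and (b) holds, so assume $D'\neq\emptyset$. In cases 1 and 2, $C$ contains a non-zero vector orthogonal to $D$, which gives (a). In case 3, either $d\in D'$ and $\psi d\in D$, or $d$ is orthogonal to all of $D'\cup\phi D'$ and $\psi d=d$. Either way, (b) holds. ∎

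**Proof of corollary 5.5.** Apply theorem 5.3 with $D':=\{e_x\}$, $D:=C\setminus\{e_x\}$ and $\phi=\psi=(x\ y)$. The set $O$ is empty, so item 1 applies. A third unit vector $e_z\in C$ is the unique maximizer for $r=e_z$, and so lies in $N\cap(D\setminus\phi D')$. It is fixed by $\psi$, so item 3(b) applies. ∎

### B.2 Two standard facts

**Proof of lemma 3.3.** Fix $r$. Among the maximizers of $c^\top r$ over $C$, choose $d$ with the largest Euclidean norm. Any other maximizer $c$ satisfies $2c^\top d<\|c\|^2+\|d\|^2\le2d^\top d$. Since $C$ is finite, $d$ is the unique maximizer for $r+\varepsilon d$ when $\varepsilon>0$ is small. Hence $d\in N$. ∎

**Proof of lemma 4.2.** Fix $r$. If an average-optimal policy induces an element of $A$ from $s$, then $r\in U_A$ by definition. Conversely, suppose $(d^{\pi,s})^\top r=h_C(r)$. We construct an average-optimal policy $\tau$ with $d^{\tau,s}=d^{\pi,s}$.

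For a policy $\rho$ with row-stochastic transition matrix $T_\rho$, the $\gamma$-discounted value vector satisfies $V^\rho=r+\gamma T_\rho V^\rho$. The vector $g^\rho:=\lim_{\gamma\to1}(1-\gamma)V^\rho$ has entries $(d^{\rho,x})^\top r$, and it satisfies $g^\rho=T_\rho g^\rho$.

We use the basic theorem of discounted MDPs [Puterman, 1994, section 6.2]: for each $\gamma\in(0,1)$, some policy $\sigma$ satisfies $V^\sigma\ge V^\rho$ and $V^\sigma\ge r+\gamma T_\rho V^\sigma$ entrywise, for all $\rho$. There are finitely many policies, so one $\sigma$ works along a sequence $\gamma\to1$. We take all limits along this sequence. Multiplying by $1-\gamma$ and passing to the limit shows that $\sigma$ is average-optimal and that $g^\sigma\ge T_\pi g^\sigma$.

Thus $k:=g^\sigma-g^\pi$ satisfies $k\ge0$, $k\ge T_\pi k$ and $k(s)=0$. The zero set $Z$ of $k$ therefore contains $s$, and $\pi$ never leaves $Z$. Let $\tau$ follow $\pi$ on $Z$ and $\sigma$ elsewhere. Then $d^{\tau,s}=d^{\pi,s}$, and $V^\tau=V^\pi$ on $Z$.

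Outside $Z$, the non-negative vector $w:=V^\sigma-V^\tau$ agrees with $\gamma T_\sigma w$, so it attains its maximum on $Z$. Hence, at every state,
$$0\le V^\sigma-V^\tau\le\max_{x\in Z}\big(V^\sigma(x)-V^\pi(x)\big).$$
Multiplying by $1-\gamma$ and passing to the limit gives $0\le g^\sigma-g^\tau\le\max_Zk=0$. So $\tau$ is average-optimal. ∎
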